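# A Short Proof of Rapid Mixing of Global Moves for a Hard-Core Model at Low Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ nonoverlapping balls in the $d$-dimensional unit torus, and the lazy Metropolis chain that tries to move a random ball to a uniformly random position. Kannan, Mahoney and Montenegro proved that this chain mixes rapidly at densities $\rho\le 2^{-(d+1)}$. We give a short, self-contained proof of their theorem, including its constants and the endpoint density. Two copies of the chain are run together, and at each step the copy with less free space imitates the other whenever it can. A single inequality then bounds the probability that a given particle has different positions in the two copies. The proof needs no path coupling, no diameter bound and no reflection. It also covers truncated boundary conditions and, with a modified acceptance rule, purely repulsive energy functions at low density.

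## 1 Introduction

The hard-core model describes a fluid as $n$ balls of equal radius, placed uniformly at random subject to no two of them overlapping. Sampling from it was the first application of the Metropolis algorithm.[11] One natural Markov chain for this task uses single-particle global moves: it selects a particle, proposes a uniformly random new position, and accepts if no overlap results.

Kannan, Mahoney and Montenegro analyzed this chain on the torus in every dimension $d$.[8, Theorem 2] They showed that the mixing time is $O(n\log n)$ at any fixed density below $2^{-(d+1)}$, and $O(n^2\log n)$ at density $2^{-(d+1)}$. This is the theorem that we reprove. Their results on local moves in one dimension are not treated here.

The proof in [8] rests on the path coupling theorem of Bubley and Dyer.[2] It first joins any two configurations by a short path of valid configurations. It then couples configurations that differ in one particle, reflecting certain trial positions so that the two copies tend to reject together. The reflection matters: in two dimensions, path coupling with identical trial positions reaches density $1/12$ rather than $1/8$.[6]

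Hayes and Moore give a condensed account of the same proof, and combine its coupling with a numerically optimized metric to reach density $0.154$ when $d=2$.[4] More recent work uses chains in which the number of particles varies.[3,5,9] In particular, Kuchukova, Vempala and Zhang sample packings of fixed size at densities up to $(1-\epsilon)2^{-d}$ for large $d$, by a different algorithm.[9]

Our argument builds on familiar ideas. Making two copies reject together goes back to Jerrum's coupling for graph colorings.[7] The closest earlier argument that we know concerns independent sets of fixed size in a graph. Mitzenmacher and Upfal treat that problem by a direct coupling, and outline in an exercise how pairing off failing proposals gives the analog of the threshold in [8].[12, Chapter 11] Like [8], they use separate rules and estimates according to whether the selected particle agrees in the two copies.

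The simplification here comes from coupling the *outcomes* of the two trial moves, with rejection counted as a single outcome. We write out the standard maximal coupling [10, Proposition 4.7] of these outcomes; see [13] for maximal couplings of general Metropolis chains. No pairing of trial positions has to be constructed, and one estimate covers every particle in every pair of configurations. Figure 1 compares the result with the original proof.

| | Proof in [8] | Proof in Section 3 |
|---|---|---|
| General tool | path coupling theorem | coupling inequality |
| Paths between configurations | built to bound the diameter | none |
| Geometry | reflection and volume of a ball | volume of a ball |
| Agreeing and differing particles | separate rules and estimates | one rule, one estimate |

**Fig. 1.** Ingredients of the two proofs.

Section 2 fixes notation, and Section 3 states and proves the theorem. Section 4, which is not needed for that proof, adapts the argument to purely repulsive energy functions under a modified acceptance rule. Section 5 discusses the limits of the method.

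## 2 Background and Preliminaries

### 2.1 Background on the Hard Core Model

Let $T$ be the $d$-dimensional unit torus (toroidal boundary conditions) or the cube $[0,1]^d$ with Euclidean distance (truncated boundary conditions). Write $|A|$ for the volume of $A\subseteq T$, so that $|T|=1$. The configuration space $\Omega$ consists of the tuples of centers $X=(X_1,\dots,X_n)\in T^n$ with $\operatorname{dist}(X_i,X_j)>2r^*$ for all $i\ne j$. The density $\rho$ is $n$ times the volume of a Euclidean ball of radius $r^*$. Hence the closed ball $B(x)\subseteq T$ of radius $2r^*$ about any point $x$ has volume at most

$$v=2^d\rho/n.$$

The Markov chain $\mathcal M$ holds with probability $1/2$. Otherwise it selects a uniformly random particle $i$ and *updates* it as follows. It draws a uniform trial position $z\in T$, and moves particle $i$ to $z$ unless $z$ lies in the blocked set

$$A_X=\bigcup_{j\ne i}B(X_j).$$

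In other words, the particle jumps with probability density $1$ on $T\setminus A_X$, and stays where it is with the remaining probability.

We only consider densities with $nv\le 1/2$. Placing the particles one at a time shows that $\Omega$ has volume at least $\prod_{j=0}^{n-1}(1-jv)>0$, so the uniform distribution $\pi$ on $\Omega$ is well defined. It is also stationary. Indeed, under $\pi$ and given the other particles, $X_i$ is uniform on $T\setminus A_X$. An update replaces it by a fresh uniform point of this set with a probability that does not depend on $X_i$.

Our particles are labeled. Forgetting labels cannot increase variation distance, so all bounds below also hold for indistinguishable particles.

### 2.2 Background on Rapid Mixing

Let $p^{(t)}$ be the distribution of the chain after $t$ steps, and let $\|\mu-\nu\|_{TVD}=\sup_S|\mu(S)-\nu(S)|$. As in [8], the mixing time is

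$$\tau=\sup_{p^{(0)}}\min\{t:\|p^{(t)}-\pi\|_{TVD}\le 1/e\}.$$

Suppose that $X^t$ and $Y^t$ are copies of the chain on one probability space, started from $p^{(0)}$ and $\pi$ respectively. The events $X^t\in S$ and $Y^t\in S$ can differ only when $X^t\ne Y^t$. This gives the coupling inequality

$$\|p^{(t)}-\pi\|_{TVD}\le\Pr[X^t\ne Y^t]\le\sum_{i=1}^n\Pr[X_i^t\ne Y_i^t].\tag{1}$$

## 3 Single Particle Global Moves

In this section we prove the main result. For toroidal boundary conditions, the bound (3) is exactly Theorem 2 of [8].

**Theorem 1.** *Let $\mathcal M$ be the global-move chain for $n$ hard-core particles in dimension $d$, with toroidal or truncated boundary conditions and density $\rho\le 2^{-(d+1)}$. Put*

$$\kappa=1-2(n-1)v=1-(1-1/n)\,2^{d+1}\rho.$$

*Then for every initial distribution on $\Omega$ and every $t\ge0$,*

$$\|p^{(t)}-\pi\|_{TVD}\le n\,e^{-\kappa t/(2n)}.\tag{2}$$

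*In particular, for every $\gamma>0$,*

$$\tau\le\begin{cases}\dfrac{1+\gamma}{\gamma}\,2n\log(2en)&\text{if }\rho\le 1/(2^{d+1}(1+\gamma)),\\[2mm] 2n^2\log(2en)&\text{if }\rho=1/2^{d+1}.\end{cases}\tag{3}$$

*Proof.* Run two copies $X$ and $Y$, started from $p^{(0)}$ and $\pi$, that hold together and select the same particle $i$. Suppose that $|A_X|\le|A_Y|$; otherwise exchange the roles of the copies for this step. Update $X$ as usual with a uniform trial position $z$, and let particle $i$ of $Y$ respond as follows.

- (a) If $z\in A_X$, it stays, as it does in $X$.
- (b) If $z\notin A_X\cup A_Y$, it moves to $z$, as it does in $X$.
- (c) If $z\in A_Y\setminus A_X$, it moves to a uniform point of $A_X\setminus A_Y$ with probability $|A_X\setminus A_Y|/|A_Y\setminus A_X|$, and otherwise stays.

The ratio in (c) is at most $1$ because $|A_X|\le|A_Y|$; we read $0/0$ as $0$. By (b) and (c), the particle in $Y$ jumps with density $1$ on $T\setminus A_Y$. Hence $Y$ is also updated correctly.

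To analyze the step, let $D_j$ be the indicator that $X_j\ne Y_j$ before it. Particle $i$ can differ afterwards only if (a) occurs and $D_i=1$, or if (c) occurs. The set $A_X$ is a union of $n-1$ balls, and $A_Y\setminus A_X$ is covered by the balls $B(Y_j)$ with $j\ne i$ and $D_j=1$. So the updated particle differs with probability at most

$$|A_X|\,D_i+|A_Y\setminus A_X|\;\le\;v\sum_{j\ne i}(D_i+D_j).\tag{4}$$

The right side is symmetric in $X$ and $Y$, so this bound also holds when their roles are exchanged.

Let $q_t=\max_j\Pr[X^t_j\ne Y^t_j]$. Each particle is updated with probability $1/(2n)$, independently of the current state. Taking expectations in (4) therefore gives

$$q_{t+1}\le\Big(1-\frac1{2n}\Big)q_t+\frac{1}{2n}\,2(n-1)v\,q_t=\Big(1-\frac{\kappa}{2n}\Big)q_t .$$

Since $q_0\le1$, the bound (2) follows from (1).

Finally, (2) gives $\tau\le\lceil(2n/\kappa)\log(en)\rceil\le(2n/\kappa)\log(2en)$, because $(2n/\kappa)\log2>1$. In the first case of (3) we have $\kappa\ge\gamma/(1+\gamma)$, and in the second $\kappa=1/n$. ∎

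The densities covered are those up to $1/4$, $1/8$ and $1/16$ in one, two and three dimensions. The factor $2$ in $\kappa$ comes from the two terms of (4): an old disagreement may survive a rejection, and a new one may be caused by another particle. Each costs at most $(n-1)v$.

## 4 Purely Repulsive Energy Functions

Section 6 of [8] asks for an extension to other repulsive energy functions. It points out an obstacle: the Metropolis filter depends on the energy of the particle at its current position. In this section we use an acceptance rule without that dependence, and the proof above carries over. Boudou, Caputo, Dai Pra and Posta obtained a low-density spectral gap for continuous-time dynamics of this type by a Bochner identity.[1]

Let $\phi:[0,\infty)\to[0,\infty]$ be measurable, let $\beta>0$, and put $f(x,z)=e^{-\beta\phi(\operatorname{dist}(x,z))}\in[0,1]$. Now let $\pi$ be the Boltzmann distribution on $T^n$, with density proportional to $\prod_{i<j}f(X_i,X_j)$. Let $\mathcal M_\phi$ hold and propose moves as $\mathcal M$ does, but accept the move of particle $i$ to $z$ with probability

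$$w_X(z)=\prod_{j\ne i}f(X_j,z).$$

For hard-core particles this is the chain $\mathcal M$. For general $\phi$ it differs from the Metropolis chain.

**Theorem 2.** *Let $\phi\ge0$, put $v=\sup_x\int_T(1-f(x,z))\,dz$, and suppose that $\kappa=1-2(n-1)v>0$. Then $\mathcal M_\phi$ satisfies (2) for every initial distribution on $T^n$.*

*Proof.* Recall that $1-\prod a_j\le\sum(1-a_j)$ for $a_j\in[0,1]$. The factors with $D_j=0$ are common to $w_X$ and $w_Y$, so $w_X(z)-w_Y(z)\le 1-\prod_{j\ne i,\,D_j=1}f(Y_j,z)$. Therefore

$$\int(1-w_X)\le(n-1)v,\qquad\int(w_X-w_Y)_+\le v\sum_{j\ne i}D_j.\tag{5}$$

As in Section 2.1, the normalizing constant of $\pi$ is at least $\prod_{j=0}^{n-1}(1-jv)>0$. Stationarity also follows as before, since both $X_i$ under $\pi$ and an accepted trial position have density proportional to $w_X$, given the other particles.

To couple two updates, suppose by symmetry that $\int w_X\ge\int w_Y$. If $X$ rejects, then $Y$ stays. If $X$ moves to $z$, then $Y$ follows with probability $\min\{1,w_Y(z)/w_X(z)\}$, which gives $Y$ jumps of density $\min\{w_X,w_Y\}$. The remaining event has probability $\int(w_X-w_Y)_+\ge\int(w_Y-w_X)_+$. Within this event we can therefore give $Y$ its missing jumps, of density $(w_Y-w_X)_+$, and otherwise let it stay.

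The updated particle differs with probability at most $D_i\int(1-w_X)+\int(w_X-w_Y)_+$. By (5), this is at most the right side of (4). The recursion for $q_t$ and the bound (2) follow unchanged. ∎

## 5 Discussion and Conclusion

The proof of Theorem 1 uses only one geometric fact: a particle blocks volume at most $v$. This is why the boundary conditions play no role. Connectivity of the configuration space does not have to be established first, since (4) holds for every pair of configurations.

The argument does not raise the density threshold as $n\to\infty$. Both volume bounds in (4) are attained on the torus when the distinct blocking balls are disjoint, so a higher threshold requires further information, such as the refined metric of [4]. For soft repulsive energy functions, Theorem 2 concerns only the modified acceptance rule. We make no claim about the Metropolis filter in that case.
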